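# The critical dimension for robust simplified estimators in partially linear models with missing responses: the limits of estimating the missing probability

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted simplified $M$-estimators of a marginal location reweight the observed responses by the inverse of an estimated missing probability. We determine how many covariates they can handle when that probability is unknown and the weights are arbitrary non-negative functions of the covariates and the missingness indicators. We assume a fixed scale, a partially linear model with a Lipschitz nonparametric part, covariates whose projections have densities dominated by a multiple of a normal one, and a response probability bounded away from zero. For unspecified symmetric errors and a bounded, monotone, piecewise polynomial score whose first discontinuous derivative has order $m$, we find the exact minimax rate for all dimensions $d=o(n)$. Root-$n$ consistency is possible if and only if $d=O\{(\log n)^{m+1/2}/(\log\log n)^{m+3/2}\}$. Huber's score has $m=1$. When the errors contain a normal component of fixed variance, the transition occurs at $\log d\asymp\sqrt{\log n}$. The lower bounds hold even for normal covariates and missing probabilities that approach $1/2$ together with all their derivatives.

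**Keywords** Balancing weights · Hermite expansion · Minimax lower bound · Missing at random · $M$-location functionals

**Mathematics Subject Classification** 62G35 · 62C20

## 1 Introduction

Let the responses follow the partially linear model $y_i=x_i^{\mathrm T}\beta_0+g_0(t_i)+\epsilon_i$, $1\le i\le n$, with $x_i\in\mathbb R^d$ and $t_i\in\mathbb R$, and suppose that some of them are missing at random. Wang et al. (2004) estimated the marginal mean in this setting. To gain resistance to outliers, Bianco et al. (2010) replaced the mean by an $M$-location $\theta$. Their weighted simplified estimator divides the score of each observed response by an estimate of $p(x,t)$, the probability that it is observed. Following them, we call $p$ the missing probability. Other robust proposals can be found in Sued and Yohai (2013) and Bianco et al. (2020).

For fixed $d$, Bianco et al. (2011) proved that a kernel estimator of $p$ yields an asymptotic variance $\upsilon^{(3)}$ no larger than the one obtained with the true $p$. They advise smoothing whenever the dimension permits it. With a bandwidth tending to zero, their condition NM7 forces $d=o(\log n)$. It is natural to ask whether this restriction belongs to the kernel method or to every way of estimating $p$.

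Earlier work does not settle the question. Series and calibration weights are efficient in fixed dimension (Hirano et al. 2003; Chan et al. 2016), as are minimax balancing weights over a fixed smoothness class (Hirshberg et al. 2019). In growing dimension, Su et al. (2023) analyzed two particular estimators under a logistic model for $p$, and obtained root-$n$ behavior up to about $d=n^{1/2}$ and $d=n^{2/3}$. Cytrynbaum (2026) studied how the dimension limits variance reduction by covariate balance in experiments, where the assignment mechanism is known. The lower bounds of Robins and Ritov (1997) and Robins et al. (2009) concern all estimators and need a nonparametric regression function of many variables. Ours is linear in $x$.

In this paper we give matching lower and upper bounds over all non-negative weights that do not use the responses. For unspecified symmetric errors and a monotone piecewise polynomial score, the critical dimension is a power of $\log n$ fixed by the smoothness of the score. For Huber's score it is $(\log n)^{3/2}/(\log\log n)^{5/2}$. Beyond it, the comparison of Bianco et al. (2011) is reversed: the true $p$ gives a root-$n$ estimator, and no estimate of $p$ does so uniformly. To our knowledge, neither this threshold nor its dependence on the score was known.

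Section 2 defines the estimators and Sect. 3 states the lower bound. Section 4 shows that it is attained, derives the critical dimension, and shows that weights which use the responses can pass it. Section 5 contains final comments, and the proofs are in the Appendix.

## 2 The robust estimators

We observe independent copies $(\delta_iy_i,x_i,t_i,\delta_i)$, $1\le i\le n$, where
$$y=x^{\mathrm T}\beta_0+g_0(t)+\epsilon,\qquad P(\delta=1\mid y,x,t)=p(x,t),\tag{1}$$
$t\in[0,1]$, and $\epsilon$ is independent of $(x,t)$. The dimension $d=d_n$ and the distribution may change with $n$. For a fixed $\sigma\ge0$, the error law belongs to
$$\mathcal E_\sigma=\{N(0,\sigma^2)*G:\ G\text{ is symmetric}\}.$$
Thus $\mathcal E_0$ consists of all symmetric laws, while for $\sigma>0$ the errors have smooth densities. No moments are required.

The marginal scale is taken as fixed and absorbed into the score $\psi$, so that $\theta$ solves $E\psi(y-\theta)=0$. We assume throughout:

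**S.** The function $\psi$ is odd, non-constant, and constant on each of the half-lines outside $[-c_0,c_0]$. It is piecewise polynomial with finitely many pieces, and for some $m\ge1$ it is of class $C^{m-1}$ but not $C^m$.

The scores of Huber and Hampel have $m=1$, and Tukey's bisquare has $m=2$. Convolving Huber's score with $m-1$ centered uniform densities gives a monotone example for each $m$.

### 2.1 Simplified estimators with response-free weights

We call $w=(w_1,\dots,w_n)$ *response-free* if it is a function of $(x_j,t_j,\delta_j)_{j\le n}$ and of independent randomization, with $w_i\ge0$ and $w_i=0$ when $\delta_i=0$. The weights may not all vanish unless every response is missing. The associated simplified estimator $\widehat\theta$ is any solution of
$$\sum_{i=1}^nw_i\,\psi(y_i-\widehat\theta)=0.\tag{2}$$
This covers $w_i=\delta_i/p_n(x_i,t_i)$ for every positive estimator $p_n$ built from the covariates and indicators, whether parametric, robust or nonparametric. It also covers non-negative matching and calibration weights.

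### 2.2 A balanced estimator

For the upper bounds, $\psi$ is nondecreasing and, for a known constant $L$, the following conditions hold.

**C1.** For each unit vector $\omega$, the conditional density of $\omega^{\mathrm T}x$ given $t$ is at most $L\exp(-\xi^2/L)$ at every point $\xi$.

**C2.** $\|\beta_0\|\le L$, $\|g_0\|_\infty\le L$, and $g_0$ is $L$-Lipschitz.

**C3.** $p\ge1/L$.

**C4.** The density of $y$ is at most $L$, $|\theta|\le L$, and $A=E\psi'(y-\theta)\ge1/L$.

Let $\Psi=\psi*N(0,\sigma^2)$, and let $\mathcal F$ consist of the functions $\Psi(x^{\mathrm T}\beta+g(t)+e)$ with $(\beta,g)$ as in C2 and $|e|\le\log n$. Write $\|v\|_n^2=n^{-1}\sum v_i^2$ and
$$\mathcal I(w)=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n(w_i-1)f(x_i,t_i)\Big|.$$

**Step 1.** Choose preliminary values $\widetilde p_i\in[1/L,1]$ without using the responses. The choice $\widetilde p_i\equiv1$ is allowed.

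**Step 2.** Let $\widehat w$ minimize $\sqrt n\,\mathcal I(w)+\|w-\delta/\widetilde p\|_n$ subject to $\delta_i/2\le w_i\le2L\delta_i$.

**Step 3.** Let $\widehat\theta_{\mathrm B}$ solve (2) with the weights $\widehat w$.

Step 2 is a version of the minimax balancing of Kallus (2020) and Hirshberg et al. (2019).

## 3 A lower bound for the simplified estimators

Define
$$\ell_n=2+\frac{\log n}{\log(d+1)}.$$
Up to a constant factor, this is the polynomial degree at which $(d+1)^{\text{degree}}$ reaches $n$. Put
$$\underline\kappa_n=\overline\kappa_n=\big(d\,\ell_n^{-m-1/2}\log\ell_n\big)^{1/2}\qquad\text{if }\sigma=0,$$
$$\underline\kappa_n=\sqrt d\,e^{-c_1\ell_n},\qquad\overline\kappa_n=\sqrt d\,e^{-c_2\ell_n}\qquad\text{if }\sigma>0.$$
The constants $c_1=c_1(\psi,\sigma)>0$ and $c_2=c_2(\sigma,L)>0$ are given by the proofs.

**Theorem 3.1** *Assume* S *and fix $\sigma\ge0$. There is $c>0$ such that, for all large $n$ and all $d\le n$, there is a family $\mathcal M_n$ of models* (1) *with the following properties.*

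(i) *$x\sim N(0,I_d)$, $t$ is uniform and independent of $x$, $g_0=0$ and $\|\beta_0\|\le1$.*

(ii) *The error law is in $\mathcal E_\sigma$, and $y$ is symmetric about $\theta=0$.*

(iii) *$p$ is infinitely differentiable and $1/4\le p\le3/4$. If $d=o(n)$, then $p-1/2$ and its partial derivatives of each fixed order tend to zero, uniformly over $(x,t)$ and $\mathcal M_n$.*

(iv) *Every simplified estimator with response-free weights satisfies*
$$\sup_{P\in\mathcal M_n}P\Big(|\widehat\theta-\theta|\ge c\,\frac{1+\underline\kappa_n}{\sqrt n}\Big)\ge c.$$

*If $\psi$ is nondecreasing, all these models satisfy* C1–C4 *once $L\ge L_0(\psi,\sigma)$.*

*Remark 3.1* For a monotone score with $m\ge3$, the family satisfies conditions NM1–NM3 and NM6 of Bianco et al. (2011), and also their requirement that $E\psi((y-\theta)/\varsigma)=0$ for all $\varsigma>0$. When $d=o(n)$, the constant $1/2$ is a uniformly consistent estimator of $p$. Hence none of these assumptions removes the obstruction. Statement (iv) also applies to redescending scores.

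*Remark 3.2* The proof constructs two symmetric error laws whose smoothed scores differ by a function $h$ orthogonal to all polynomials of degree below a multiple of $\ell_n$. The same function is then placed in the missing probability, along the direction of $\beta_0$. The indicators cannot reveal that direction, so the weights cannot correct for it. For the mean there is no such $h$, because the conditional mean does not depend on the centered error law.

Aligning perturbations of the two nuisance functions goes back to Robins et al. (2009). Hiding a moment-matched function along a random direction is a device of Diakonikolas et al. (2017). The factor $\log\ell_n$ has the same origin as the logarithm in the detection threshold for spiked tensors (Perry et al. 2020). Ghorbani et al. (2021) found a related barrier, in terms of polynomial degree, for kernel regression.

## 4 Asymptotic behavior of $\widehat\theta_{\mathrm B}$

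Stochastic orders below hold along every sequence of models that satisfy C1–C4 and have errors in $\mathcal E_\sigma$. They are therefore uniform over that class.

### 4.1 Rate of convergence and asymptotic normality

Let $r(x,t)=E\{\psi(y-\theta)\mid x,t\}$, $p_i=p(x_i,t_i)$ and $r_i=r(x_i,t_i)$.

**Theorem 4.1** *Assume* S *with $\psi$ nondecreasing,* C1–C4 *and $d=o(n)$.*

(a) *$\widehat\theta_{\mathrm B}-\theta=O_p\{n^{-1/2}(1+\overline\kappa_n)\}$.*

(b) *If also $\overline\kappa_n\to0$ and $\|\widetilde p-p\|_n\xrightarrow{p}0$, then*
$$\sqrt n(\widehat\theta_{\mathrm B}-\theta)=\frac1{A\sqrt n}\sum_{i=1}^n\Big\{\frac{\delta_i}{p_i}\psi(y_i-\theta)-\frac{\delta_i-p_i}{p_i}\,r_i\Big\}+o_p(1).\tag{3}$$

Expansion (3) is the one behind Theorem 4.3 of Bianco et al. (2011). It gives asymptotic normality with their variance $\upsilon^{(3)}$. Here it needs no smoothness of $p$ and no rate for $\widetilde p$.

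### 4.2 The critical dimension

Say that *the root-$n$ rate is attainable* if some response-free weights give $\sqrt n(\widehat\theta-\theta)=O_p(1)$ uniformly over the class. Let
$$d_n^*=\frac{(\log n)^{m+1/2}}{(\log\log n)^{m+3/2}}.$$

**Corollary 4.1** *Assume* S *with $\psi$ nondecreasing, and let $L\ge L_0$ and $d=o(n)$.*

(a) *For $\sigma=0$, the minimax rate in probability of simplified estimators with response-free weights is*
$$n^{-1/2}\Big\{1+\big(d\,\ell_n^{-m-1/2}\log\ell_n\big)^{1/2}\Big\}.$$
*The root-$n$ rate is attainable if and only if $d=O(d_n^*)$. Moreover,* (3) *holds when $d=o(d_n^*)$ and $\|\widetilde p-p\|_n\xrightarrow{p}0$.*

(b) *For $\sigma>0$, there are constants $0<c<C$ such that the root-$n$ rate is attainable when $\log d\le c\sqrt{\log n}$ and is not attainable when $\log d\ge C\sqrt{\log n}$.*

(c) *For each $\sigma\ge0$, the minimax rate is $\sqrt{d/n}$ when $\liminf\log d/\log n>0$.*

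### 4.3 Some comments on other weights

The infeasible weights $\delta_i/p_i$ give the root-$n$ rate for every $d$, as noted in the proof of Theorem 4.1. The loss is thus caused by estimating $p$. It can be avoided, well beyond the critical dimension, by letting the weights depend on a few responses.

**Proposition 4.1** *Assume* S *with $\psi$ nondecreasing,* C1–C4 *and $d\le n^{1/100}$. There are non-negative weights, depending on the covariates, the indicators and the first $\lceil\sqrt n\rceil$ responses, for which the solution of* (2) *is root-$n$ consistent. If $\|\widetilde p-p\|_n\xrightarrow{p}0$, it satisfies* (3).

We have not optimized the exponent $1/100$.

## 5 Concluding remarks

Under our conditions, the restriction $d=o(\log n)$ of the kernel theory can be relaxed, but with unspecified symmetric errors only up to $d_n^*$. Each further continuous derivative of the score multiplies the critical dimension by $\log n/\log\log n$. For larger $d$, no improvement in the estimation of $p$ restores the root-$n$ rate. One must either restrict $p$, for instance parametrically, or let the weights use the responses.

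The results are minimax statements, and the least favorable error laws vary with $n$. The matching upper bound is proved only for monotone scores, and for $\sigma>0$ we have not identified the constant at the transition. Step 2 is a convex problem, but we do not claim that its objective can be evaluated quickly.

## Appendix

The letters $c$ and $C$ denote positive constants that depend only on $\psi$, $\sigma$ and, in Sects. 6.2 and 6.3, on $L$. We write $\varphi$ for the standard normal density, $H_j$ for its orthonormal Hermite polynomials, and $\hat f(u)=\int f(\xi)e^{-iu\xi}d\xi$.

The function $s(u)=\widehat{\psi'}(u)/u$ is real and odd. If $\psi^{(m)}$ has jumps $a_j$ at the points $\xi_j$, integration by parts gives
$$|s(u)|=|u|^{-m-1}\Big|\sum_ja_je^{-iu\xi_j}+O(|u|^{-1})\Big|,\qquad|u|\to\infty.$$
The trigonometric sum is bounded, and its mean square over long intervals tends to $\sum a_j^2>0$. Hence $|s(u)|\le C|u|^{-m-1}$ for all $u\ne0$, and for all large $z$,
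$$|s|\ge cz^{-m-1}\ \text{ on a subset of }[5z/4,7z/4]\text{ of measure at least }cz.\tag{4}$$

### 6.1 Proof of the lower bound

We use two classical inequalities for a polynomial $Q$ of degree at most $k$ on an interval $I$ (see Borwein and Erdélyi 1995). Remez's inequality gives $\sup_I|Q|\le(4|I|/|E|)^k\sup_E|Q|$ for measurable $E\subset I$. Markov's inequality gives $\sup_I|Q'|\le2k^2|I|^{-1}\sup_I|Q|$.

**Lemma 6.1** *For every $k\ge k_0(\psi)$ there are $F_+,F_-\in\mathcal E_\sigma$, each at least $\frac12N(0,1+\sigma^2)$ as a measure, and a Schwartz function $h$ with $\int h^2=1$, such that:*

(a) *$\int\psi(\xi+e)(F_+-F_-)(de)=\alpha h(\xi)$, where $\alpha\ge ck^{-(2m+1)/4}$ if $\sigma=0$ and $\alpha\ge e^{-Ck}$ if $\sigma>0$;*

(b) *$\int hH_j\varphi=0$ for $j<k$;*

(c) *$\int_{|\xi|\le c_0+1}h^2\ge1/2$, and $\|h^{(j)}\|_\infty\le C_jk^{(2j+1)/4}$ for $j\ge0$.*

*Proof* Fix a smooth function $0\le\chi\le1$ supported in $(1,2)$ and equal to one on $[5/4,7/4]$. Let $\Lambda=K\sqrt k$, with a constant $K\ge2$ to be chosen. For polynomials $Q$ of degree less than $k$, put $\|Q\|_*=\sup_{[0,2\sqrt k]}|Q|$.

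Take the set in (4) with $z=\sqrt k$, and apply Remez's inequality to the half of it on which $|Q|$ is smallest. Then $|Q|\ge e^{-Ck}\|Q\|_*$ on the other half, so
$$\int\chi(u/\sqrt k)\,s^2Q^2\,du\ge e^{-Ck}\|Q\|_*^2.\tag{5}$$
Consequently there is a unique $Q_*$ of degree less than $k$ such that, for all such $Q$,
$$\int\chi(u/\sqrt k)\,s^2Q_*Q\,du=\int\chi(u/\Lambda)\,s\,Q\,e^{-u^2/2}du.\tag{6}$$
Remez's inequality on $[0,2\Lambda]$ bounds the right side by $C(4K)^ke^{-K^2k/2}\|Q\|_*$. Taking $Q=Q_*$ and using (5), we get
$$\|Q_*\|_*\le e^{Ck}(4K)^ke^{-K^2k/2},$$
where $C$ does not depend on $K$.

Define real even Schwartz functions $\eta_0$ and $\eta_1$ by
$$\hat\eta_0(u)=\chi(u/\Lambda),\qquad\hat\eta_1(u)=\chi(u/\sqrt k)\,s(u)\,e^{u^2/2}Q_*(u),\qquad u>0.$$
On the support of $\hat\eta_1$ we have $e^{u^2/2}\le e^{2k}$, and $s$ and $s'$ are bounded. By Markov's inequality we may therefore fix $K$ so large that $\|\hat\eta_1\|_\infty+\|\hat\eta_1'\|_\infty\le e^{-k}$.

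Let $\eta=\eta_0-\eta_1$, so that $\int\eta=0$. The norm $\|\eta_0\|_1$ does not depend on $\Lambda$, and $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ for Schwartz functions $f$. Hence $\|\eta\|_1\le C$.

Put $\rho=\psi*\eta$, so that $\hat\rho=-is\hat\eta$, and let $h=\rho/\|\rho\|_2$. By (6), $\int_0^\infty s\hat\eta\,Qe^{-u^2/2}du=0$ for every $Q$ of degree less than $k$. By parity, the same holds on the negative half-line. The transform of $H_j\varphi$ is a multiple of $u^je^{-u^2/2}$, so Parseval's identity proves (b).

By (4) and the upper bound on $s$,
$$\|\psi*\eta_0\|_2^2\asymp\Lambda^{-2m-1}\asymp k^{-m-1/2},$$
whereas $\|\psi*\eta_1\|_2\le Ck^{1/4}e^{-k}$. Moreover, $\psi*\eta_0=\psi'*b(\Lambda\,\cdot)$ for a fixed Schwartz function $b$, and $\psi'$ is supported in $[-c_0,c_0]$. The $L^2$ norm of $\psi*\eta_0$ outside $[-c_0-1,c_0+1]$ is thus smaller than any power of $1/\Lambda$. This gives $\|\rho\|_2\asymp k^{-(2m+1)/4}$ and the first part of (c). The second part follows from Fourier inversion and the Cauchy–Schwarz inequality, since $\hat h$ is supported in $[-2\Lambda,2\Lambda]$.

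Finally, let $\nu$ have transform $\hat\eta(u)e^{\sigma^2u^2/2}$. It is even and $\int\nu=0$. Also, $\|\nu\|_1\le C$ if $\sigma=0$, and $\|\nu\|_1\le e^{Ck}$ otherwise. Let $G_\pm$ have density $\varphi/2+\nu_\pm/\|\nu\|_1$, where $\nu_\pm$ are the positive and negative parts of $\nu$. With $F_\pm=N(0,\sigma^2)*G_\pm$, the difference $F_+-F_-$ has density $\eta/\|\nu\|_1$. This proves (a) with $\alpha=\|\rho\|_2/\|\nu\|_1$. □

Suppose now that $(\log n)^{5/4}\le d\le n$. Let $k=\lceil C_0\ell_n\rceil$ with $C_0=\max(500,k_0)$, and take $h$ from Lemma 6.1. For a unit vector $\omega$, put
$$p_\omega(x,t)=\tfrac12\{1+\tau h(\omega^{\mathrm T}x)\},\qquad\tau^2=c_*\,\frac{d\log k}{n}.$$
If $d\ge\sqrt n$, then $k$ is bounded, and in all cases $k=o(\log n)$. We can therefore fix $c_*\le1/8$ such that $\tau\le1$ and $\tau\|h\|_\infty\le1/2$ for all large $n$. By Lemma 6.1(c), $p_\omega$ satisfies (iii) of Theorem 3.1.

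Draw $\omega$ from the uniform law $\pi$ on the unit sphere. Then generate $\mathcal D=(x_i,t_i,\delta_i)_{i\le n}$ with the design (i) and the missing probability $p_\omega$. Write $h_i=h(\omega^{\mathrm T}x_i)$.

**Lemma 6.2** *With probability tending to one, uniformly in $d$, for all $i\ne j$ with $\delta_i=\delta_j=1$,*
$$E(h_i\mid\mathcal D)\ge c\tau,\qquad E(h_ih_j\mid\mathcal D)\le C\tau^2.$$

*Proof* Let $\omega$ and $\omega'$ be independent with law $\pi$, and let $q=\omega^{\mathrm T}\omega'$. Mehler's formula and Lemma 6.1(b) give
$$|E_x\,h(\omega^{\mathrm T}x)h(\omega'^{\mathrm T}x)|\le|q|^k.\tag{7}$$
We first bound $\Delta=E\{|q|^k\exp(n\tau^2|q|^k)\}$. Since
$$\log\frac1{1-q^2}\ge|q|^k\sum_{j\le k/2}\frac1j\ge\frac{|q|^k\log k}2,$$
we have $\exp(n\tau^2|q|^k)\le(1-q^2)^{-d/4}$. The density of $q$ is at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. Also, $4k/(ed)\le d^{-1/5}$ for large $n$, because $k=o(\log n)$ and $d^{4/5}\ge\log n$. Hence
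$$\Delta\le2\sqrt d\,\sup_q|q|^ke^{-dq^2/8}=2\sqrt d\Big(\frac{4k}{ed}\Big)^{k/2}\le2\sqrt d\,d^{-k/10}\le n^{-20}.$$

Let $P_*$ be the law of $\mathcal D$ when $p\equiv1/2$. For $S\subset\{1,\dots,n\}$, put
$$\mathcal L_S(\omega)=\prod_{l\notin S}\{1+\tau(2\delta_l-1)h_l\}.$$
The marginal density of $\mathcal D$ with respect to $P_*$ is $\overline{\mathcal L}=\int\mathcal L_\emptyset\,d\pi$, and the posterior density of $\omega$ with respect to $\pi$ is $\mathcal L_\emptyset/\overline{\mathcal L}$.

Let $f$ be a bounded function of $\omega$ and $(x_l)_{l\in S}$. Write each square below as a double integral and use (7), together with $|(1+z)^N-1|\le N|z|e^{N|z|}$. This gives
$$E_*\Big\{\int f(\mathcal L_S-1)\,d\pi\Big\}^2\le n\Delta\|f\|_\infty^2,\qquad E_*\Big\{\int fh_i\,d\pi\Big\}^2\le\Delta\|f\|_\infty^2\quad(i\notin S).\tag{8}$$
With $S=\emptyset$ and $f=1$, the first bound shows that the total variation distance between the law of $\mathcal D$ and $P_*$ tends to zero. It therefore suffices to work under $P_*$.

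If $\delta_i=\delta_j=1$, then
$$h_i\mathcal L_\emptyset=(h_i+\tau h_i^2)\,\mathcal L_{\{i\}},$$
$$h_ih_j\mathcal L_\emptyset=\{h_ih_j(1+\tau h_j)+\tau h_jh_i^2+\tau^2h_i^2h_j^2\}\,\mathcal L_{\{i,j\}}.$$
The first bound in (8) allows us to replace $\mathcal L_{\{i\}}$ and $\mathcal L_{\{i,j\}}$ by one. The second removes the terms that are linear in $h_i$ or in $h_j$. All the functions $f$ involved are bounded by $3\sqrt n$. By Chebyshev's inequality and a union bound over $O(n^2)$ integrals, with probability tending to one we have $\overline{\mathcal L}=1+O(n^{-2})$ and, for all such $i\ne j$,
$$\overline{\mathcal L}\,E(h_i\mid\mathcal D)=\tau\int h_i^2\,d\pi+O(n^{-2}),\qquad\overline{\mathcal L}\,E(h_ih_j\mid\mathcal D)=\tau^2\int h_i^2h_j^2\,d\pi+O(n^{-2}).$$

Since $d/\log n\to\infty$, with probability tending to one we also have $d/2\le\|x_i\|^2\le2d$ and $|x_i^{\mathrm T}x_j|\le d/4$ for all $i\ne j$. On this event, the $\pi$-density of $\omega^{\mathrm T}x_i$ is bounded below on $[-c_0-1,c_0+1]$. The joint $\pi$-density of $(\omega^{\mathrm T}x_i,\omega^{\mathrm T}x_j)$ is at most
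$$d\,\{\|x_i\|^2\|x_j\|^2-(x_i^{\mathrm T}x_j)^2\}^{-1/2}\le C.$$
Thus $\int h_i^2d\pi\ge c$ by Lemma 6.1(c), and $\int h_i^2h_j^2d\pi\le C$. The lemma follows because $\tau^2\ge c/n$. □

*Proof of Theorem 3.1* Suppose first that $d\ge(\log n)^{5/4}$. For each $\omega$, the family $\mathcal M_n$ contains three models with design (i) and missing probability $p_\omega$:

- models $+$ and $-$ have $\beta_0=\omega$ and errors $F_+$ and $F_-$, respectively;
- model $0$ has $\beta_0=0$ and errors $N(0,1+\sigma^2)$.

Properties (i)–(iii) hold. Under each model, the law of $y$ has density at most one and dominates one half of a fixed centered normal law. This gives C4 for nondecreasing $\psi$, and C1–C3 are immediate.

Couple the three models through the same $\omega$, $\mathcal D$ and randomization, with independent errors. The weights are then common to all three. We include the randomization in $\mathcal D$ and normalize $\sum w_i=n$, disregarding the exponentially unlikely event that no response is observed. Let $W=\|w\|_2/n$, so that $W\ge n^{-1/2}$. Let $T_0$, $T_+$ and $T_-$ be the values of $n^{-1}\sum w_i\psi(y_i)$ in the three models. By (2), in each of them
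$$|T|\le\|\psi'\|_\infty|\widehat\theta-\theta|.\tag{9}$$

Given $\mathcal D$, $T_0$ is a weighted sum of i.i.d. bounded, centered, non-degenerate variables. Its second moment is a fixed multiple of $W^2$, and its fourth moment is at most $CW^4$. The Paley–Zygmund inequality yields
$$P(|T_0|\ge cW\mid\mathcal D)\ge c.\tag{10}$$

Let $Z=T_+-T_-$. Given $(\mathcal D,\omega)$, its mean is $\alpha n^{-1}\sum w_ih_i$ and its variance is at most $CW^2$. Note that $|\alpha h|\le2\|\psi\|_\infty$, and that the weights are non-negative and vanish when $\delta_i=0$. On the event of Lemma 6.2 we obtain
$$E(Z\mid\mathcal D)\ge c\alpha\tau,\qquad E(Z^2\mid\mathcal D)\le C(\alpha^2\tau^2+W^2).$$
If in addition $W<\alpha\tau$, the Paley–Zygmund inequality gives
$$P\{\max(|T_+|,|T_-|)\ge c\alpha\tau\mid\mathcal D\}\ge c.\tag{11}$$

Put $b_n=\max(n^{-1/2},\alpha\tau)$. Use (10) when $W\ge\alpha\tau$ and (11) otherwise. After integrating over $\mathcal D$, at least one of the three statistics exceeds $cb_n$ in absolute value with probability at least $c$. This probability is an average over $\omega$, so the bound holds for some fixed $\omega$. Lemma 6.1(a) and $k\asymp\ell_n$ give $\alpha\tau\ge c\,\underline\kappa_n/\sqrt n$, and (9) proves (iv).

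If $d<(\log n)^{5/4}$, then $\ell_n\ge c\log n/\log\log n$, so $\underline\kappa_n$ is bounded. Model $0$ with $p\equiv1/2$, together with (9) and (10), then suffices. □

### 6.2 Proof of the upper bound

Let $S_0=L\sqrt{L/2}$ and
$$\varepsilon_k=(k+1)^{-(2m+1)/4}(1+\sigma^2/S_0^2)^{-k/2}.$$

**Lemma 6.3** *For $0\le b\le S_0$, $e\in\mathbb R$ and $k\ge1$, the function $f(\xi)=\Psi(b\xi+e)$ is within $C\varepsilon_k$, in $L^2(\varphi)$, of a polynomial of degree less than $k$.*

*Proof* We may assume $b>0$. The $j$th Hermite coefficient of $f$ is $f_j=j^{-1/2}\int f'H_{j-1}\varphi$. We have
$$|\widehat{f'}(u)|\le C|u|^{-m}e^{-\sigma^2u^2/(2S_0^2)},\qquad|\widehat{H_j\varphi}(u)|=|u|^je^{-u^2/2}/\sqrt{j!}.$$
For $j>m$, Parseval's identity and Stirling's formula give
$$|f_j|\le\frac C{\sqrt{j!}}\int_0^\infty u^{j-m-1}e^{-(1+\sigma^2/S_0^2)u^2/2}du\le Cj^{-m/2-3/4}(1+\sigma^2/S_0^2)^{-j/2}.$$
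The remaining coefficients are bounded. Summing the squares over $j\ge k$ completes the proof. □

Index $\mathcal F$ by $\vartheta=(\beta,g,e)$, with the metric
$$\mathsf d(\vartheta,\vartheta')=\min\{1,\ \|\beta-\beta'\|+\|g-g'\|_\infty+|e-e'|\}.$$
Put $D=d+\log\log n$. The metric entropy of the index set satisfies
$$\mathcal H(u)\le C\{D\log(2/u)+1/u\},\qquad0<u\le1.$$
Let $\|\cdot\|_{\rm sg}$ be the sub-Gaussian norm and $P_n$ the empirical measure. By C1, $\|f_\vartheta-f_{\vartheta'}\|_{\rm sg}\le C\,\mathsf d(\vartheta,\vartheta')$.

Dudley's inequality (Vershynin 2018, Sect. 8.1) bounds the expected supremum of a centered process with sub-Gaussian increments by its entropy integral. In particular, if $X_\vartheta$ are functions of one observation with $\|X_\vartheta\|_{\rm sg}\le M$ and $\|X_\vartheta-X_{\vartheta'}\|_{\rm sg}\le M\,\mathsf d(\vartheta,\vartheta')$, then
$$E\sup_\vartheta|(P_n-P)X_\vartheta|\le CM\sqrt{D/n}.\tag{12}$$

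The next lemma constructs infeasible weights with small imbalance. Their form is that of a second-order influence function correction (Robins et al. 2008). Comparing the computed weights with infeasible ones is the argument of Kallus (2020).

**Lemma 6.4** *Let $d=O(n^{1/100})$ and $cn^{-1/100}\le\varepsilon\le1$. Suppose that every member of $\mathcal F_0\subset\mathcal F$ is within $C\varepsilon$, in $L^2(P)$, of a linear space $V$ of functions of $(x,t)$ with dimension $N=O(n^{1/50})$. Then there are weights $w_i^*=(\delta_i/p_i)\{1+o_p(1)\}$, uniformly in $i$, such that*
$$\sqrt n\sup_{f\in\mathcal F_0}|P_n(w^*-1)f|=O_p\Big(\varepsilon\sqrt{D\log(2/\varepsilon)}+\sqrt\varepsilon\Big)+o_p(1).$$

*Proof* Let $\Phi$ be the vector formed by an orthonormal basis of $V$. Put $B=\sqrt N/\varepsilon=O(n^{1/50})$, $\Omega=\{\|\Phi\|\le B\}$ and $\overline\Phi=\Phi1_\Omega$. Markov's probability inequality gives $P(\Omega^c)\le\varepsilon^2$.

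Define $\mathcal Af=\overline\Phi^{\mathrm T}E(\overline\Phi f)$. Then $\|E(\overline\Phi f)\|\le\|f\|_{L^2(P)}$ and $|\mathcal Af|\le B\|f\|_{L^2(P)}$. If $\Pi$ is the projection on $V$, then
$$f-\mathcal Af=1_{\Omega^c}f+1_\Omega(f-\Pi f)+1_\Omega\Pi(1_{\Omega^c}f).$$
The class is uniformly bounded, so $\|f-\mathcal Af\|_{L^2(P)}\le C\varepsilon$ on $\mathcal F_0$.

Let $\zeta=\delta/p-1$ and $v=P_n(\zeta\overline\Phi)$, and set
$$w_i^*=\frac{\delta_i}{p_i}\big(1-\overline\Phi_i^{\mathrm T}v\big).$$
Since $\|v\|=O_p(\sqrt{N/n})$, we have $\max_i|\overline\Phi_i^{\mathrm T}v|\le B\|v\|=o_p(1)$. Moreover,
$$P_n(w^*-1)f=P_n\{\zeta(f-\mathcal Af)\}-v^{\mathrm T}(P_n-P)\Big(\frac\delta p\,\overline\Phi f\Big).$$
Applying (12) to each coordinate shows that the last term is $O_p(N^{3/2}B\sqrt D/n)=o_p(n^{-1/2})$, uniformly in $f$.

For the first term, apply (12) to $(f-\mathcal Af)^2$ with $M=CB^2$. Since $B^2\sqrt{D/n}=o(\varepsilon^2)$, with probability tending to one
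$$\sup_{f\in\mathcal F_0}\|f-\mathcal Af\|_n\le C\varepsilon.$$
The matrices $P_n\overline\Phi\,\overline\Phi^{\mathrm T}$ and $P_nxx^{\mathrm T}$ differ from their expectations by $O_p(B^2/\sqrt n)$ and $O_p(d/\sqrt n)$ in Frobenius norm. Their operator norms are thus at most $C$ with probability tending to one. On that event, $\vartheta\mapsto f_\vartheta-\mathcal Af_\vartheta$ is $C$-Lipschitz from $\mathsf d$ to $\|\cdot\|_n$.

Given the covariates, the $\zeta_i$ are independent, centered and bounded. On the two events just described, Dudley's inequality bounds the conditional expectation of $\sqrt n\sup_{\mathcal F_0}|P_n\zeta(f-\mathcal Af)|$ by
$$C\varepsilon+C\int_0^{\varepsilon}\sqrt{\mathcal H(u)}\,du\le C\Big\{\varepsilon\sqrt{D\log(2/\varepsilon)}+\sqrt\varepsilon\Big\}.\qquad\square$$

*Proof of Theorem 4.1* Let $k=\lfloor\log n/\{100\log(d+1)\}\rfloor$, so that $k+1\asymp\ell_n$.

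If $k=0$, take $w^*=\delta/p$. Then (12) gives $\sqrt n\,\mathcal I(w^*)=O_p(\sqrt d)=O_p(\overline\kappa_n)$.

If $k\ge1$, then $d\le n^{1/100}$. Put $\varepsilon=\max(\varepsilon_k,n^{-1/100})$ and divide $[0,1]$ into $J=\lceil1/\varepsilon\rceil$ equal intervals. Let $V$ consist of the functions that, on each interval, are polynomials in $x$ of degree less than $k$. Its dimension is at most $J(d+1)^k\le2n^{1/50}$. Replacing $g$ by a constant on each interval changes a member of $\mathcal F$ by at most $C/J$. By C1 and Lemma 6.3, every $f\in\mathcal F$ is then within $C\varepsilon$ of $V$, so Lemma 6.4 applies with $\mathcal F_0=\mathcal F$.

We next simplify its bound. For a suitable $c_2$, we have $\varepsilon_k\sqrt{d\log(2/\varepsilon_k)}\le C\overline\kappa_n$. If $\varepsilon=n^{-1/100}$, the bound tends to zero. It also tends to zero if $d<\log\log n$, because then $\varepsilon\le(\log n)^{-1/2}$ eventually. In the remaining case, $D\le2d$. Finally, $\overline\kappa_n\to0$ forces $k\to\infty$ and hence $\varepsilon\to0$. Altogether,
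$$\sqrt n\,\mathcal I(w^*)=O_p(1+\overline\kappa_n),\qquad\text{and}\qquad\sqrt n\,\mathcal I(w^*)=o_p(1)\ \text{ if }\overline\kappa_n\to0.$$

With probability tending to one, $w^*$ is feasible in Step 2. Comparing objectives gives $\sqrt n\,\mathcal I(\widehat w)=O_p(1+\overline\kappa_n)$. Under the conditions of (b), it gives
$$\sqrt n\,\mathcal I(\widehat w)=o_p(1),\qquad\|\widehat w-\delta/p\|_n=o_p(1).\tag{13}$$

For a deterministic $a$, put $\psi_a=\psi(y-a)$, $r_a=E(\psi_a\mid x,t)$, $\lambda(a)=E\psi_a$ and $U(a)=P_n(\widehat w\psi_a)$. Then
$$U(a)-\lambda(a)=P_n\{\widehat w(\psi_a-r_a)\}+(P_n-P)r_a+P_n(\widehat w-1)r_a.\tag{14}$$
Given the covariates, the indicators and the weights, the first term is centered with variance at most $C/n$. The second term is $O_p(n^{-1/2})$.

For the third term, note that $r_a$ is a mixture over $e$ of the functions $\Psi(x^{\mathrm T}\beta_0+g_0(t)+e)$. By C1 and C2, $\max_i|x_i^{\mathrm T}\beta_0+g_0(t_i)|\le\frac12\log n$ with probability tending to one. On that event, truncating $e$ at $\pm\log n$ changes these functions by at most $C/n$ at the sample points. The third term is therefore at most $\mathcal I(\widehat w)+C/n$ in absolute value.

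Since $\psi'$ has bounded variation and $y$ has a bounded density,
$$\lambda(a)=-A(a-\theta)+O\{(a-\theta)^2\}.$$
Evaluate (14) at $a=\theta\pm Mn^{-1/2}(1+\overline\kappa_n)$, which tends to $\theta$ because $d=o(n)$. For large $M$, $U$ is negative at the upper point and positive at the lower one, with probability arbitrarily close to one. As $U$ is nonincreasing, (a) follows. With the weights $\delta/p$, the third term of (14) is $O_p(n^{-1/2})$ for any $d$, which proves the claim made in Sect. 4.3.

For (b), take $a=\theta+z/\sqrt n$. By (13), the third term of (14) is $o_p(n^{-1/2})$. By conditional variance bounds, we may replace $\widehat w$ by $\delta/p$ in the first term, and $a$ by $\theta$ in the first two, with errors $o_p(n^{-1/2})$. Thus, for each fixed $z$,
$$\sqrt n\,U(\theta+z/\sqrt n)=\sqrt n\,P_n\Big\{\frac\delta p(\psi_\theta-r)+r\Big\}-Az+o_p(1).$$
Monotonicity makes this uniform for $z$ in compact sets. By (a), we may substitute $z=\sqrt n(\widehat\theta_{\mathrm B}-\theta)$, which gives (3). □

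### 6.3 Proof of the remaining statements

*Proof of Corollary 4.1* Let $\sigma=0$. The rate in (a) follows from Theorems 3.1 and 4.1. If $\log n\le d\le(\log n)^{m+2}$, then $\ell_n\asymp\log n/\log\log n$, so $\overline\kappa_n^2\asymp d/d_n^*$. For smaller $d$, both $\overline\kappa_n$ and $d/d_n^*$ tend to zero. For larger $d$, both tend to infinity. This proves (a).

Let $\sigma>0$. For any $c'>0$, the quantity $\frac12\log d-c'\ell_n$ tends to $-\infty$ when $\log d\le c\sqrt{\log n}$ with $c$ small enough. It tends to $+\infty$ when $\log d\ge C\sqrt{\log n}$ with $C$ large enough. This proves (b). In (c), $\ell_n$ is bounded, so $\underline\kappa_n\asymp\overline\kappa_n\asymp\sqrt d$. □

*Proof of Proposition 4.1* Let $n_0=\lceil\sqrt n\rceil$ and $\varrho(u)=\sqrt{1+u^2}$. Let $(\widetilde\beta,\widetilde g)$ minimize
$$\sum_{i\le n_0}\delta_i\,\varrho\{y_i-x_i^{\mathrm T}\beta-g(t_i)\}$$
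over the set in C2.

By C4, $P(|y-\theta|\le c_0)\ge c$. Together with C1 and C2, this gives $P(|\epsilon|\le C)\ge c$. The even convex function $u\mapsto E\{\varrho(\epsilon+u)-\varrho(\epsilon)\}$ is therefore at least $c\min(u^2,1)$. By C1, conditionally on $t$,
$$|x^{\mathrm T}(\beta-\beta_0)+g(t)-g_0(t)|\ge\|\beta-\beta_0\|/(4L)$$
with probability at least $1/2$. Using C3, the expected excess loss at $(\beta,g)$ is at least $c\|\beta-\beta_0\|^2$. Applying (12) to the loss differences yields
$$\|\widetilde\beta-\beta_0\|=O_p\{(D/n_0)^{1/4}\}=o_p(n^{-1/100}).$$

Give weight zero to these $n_0$ observations. Apply Steps 1–3 to the others, replacing $\mathcal F$ by its subclass $\mathcal F_0$ with $\|\beta-\widetilde\beta\|\le n^{-1/100}$, and argue conditionally on the first $n_0$ observations.

Take $k=J=\lceil n^{1/100}\rceil$. Let $V$ consist of the functions that, on each of $J$ equal intervals in $t$, are polynomials of degree less than $k$ in the single variable $\widetilde\beta^{\mathrm T}x$. By C1 and Lemma 6.3, Lemma 6.4 applies with $\varepsilon=n^{-3/400}$. Its bound is $o_p(1)$, since $\varepsilon^2D\log n\to0$.

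With probability tending to one, $\mathcal F_0$ contains all the members of $\mathcal F$ with $\beta=\beta_0$, and these are the only ones needed to bound the third term of (14). The rest of the proof of Theorem 4.1 applies unchanged. Omitting $n_0=o(n)$ terms does not affect (3). □
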